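# Sharp Rates and the Limits of Inference in Causal Partial Identification with Vanishing Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

With covariates, the sharp bounds on $\mathbb E[h(Y(0),Y(1))]$ are conditional optimal transport (COT) values. We determine how well they can be estimated when the conditional outcome densities are $s$-Hölder but may vanish. Outcomes and covariates lie in unit cubes of dimensions $d_Y,d_Z\ge1$, and $d=d_Y+d_Z$. The covariate law is arbitrary. Treatment is unconfounded, and its unknown propensity score is subject only to overlap.

For every $s>0$ and every $C^2$ objective, we attain the rate $n^{-\min\{s/(2s+d_Z),\,(s+2)/(s+d)\}}$ up to logarithms. A matching lower bound holds for the quadratic objective, so no finite smoothness permits uniform root-$n$ estimation.

We then impose a margin condition: in one arm, the conditional density is within a factor $1/\lambda$ of a log-concave function outside a covariate set of probability $O(\lambda^\alpha)$, where $0<\alpha\le1$. For $s>d$, the exponent becomes $\min\{1/2,\,(1+\alpha)s/((2+\alpha)s+d_Z)\}$, which is again sharp for the quadratic objective. If moreover $\alpha s>d_Z$ and the propensity score is known, we obtain an asymptotically normal estimator. No regularity of the transport potentials is assumed.

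**Keywords:** Causal inference; partial identification; conditional optimal transport; minimax rates; margin condition; semialgebraic parametrization.

## 1 Introduction

A causal estimand that depends on both potential outcomes is in general known only up to a partial identification (PI) set. When covariates are recorded, the endpoints of the sharp PI set are COT values [9, 12]. We study how accurately these endpoints can be estimated, and when normal inference on them is possible.

Lin, Gao, Blanchet and Glynn [13] proposed to base this theory on the smoothness of densities. Their reason is that densities concern observable variables, while transport potentials do not. For Lipschitz objectives they obtain the rate $n^{-s/(2s+d)}$. For the quadratic objective they prove a central limit theorem when $2s>d$, extending Manole et al. [15].

These results use more than smoothness. Treatment is completely randomized, the covariates have a smooth density, and the joint densities are bounded away from zero. The limit theorem also assumes a smooth Brenier potential. Such conditions exclude discrete covariates, confounded assignment, separated subpopulations, and outcome supports that move with the covariate. The dual method of Ji, Lei and Spector [9] gives valid bounds in great generality, but its sharpness rests on rate conditions for nuisance estimates. We ask what smoothness of the conditional outcome densities gives by itself.

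Our contributions are as follows.

1. We find the minimax exponent for all $s>0$ and $d_Y,d_Z\ge1$. The upper bound covers every $C^2$ objective, every covariate law, and unknown propensity scores under overlap. It thus includes the observational setting that [13] leaves open. The lower bound, for the quadratic objective, already holds with uniform covariates and a fair coin. The exponent is always below $1/2$.
2. For $s>d$, we find the minimax exponent under a margin condition on one conditional density. It places the root-$n$ boundary at $\alpha s=d_Z$. Above this boundary we prove a central limit theorem for experiments with known propensity score.
3. We prove a stability bound for optimal transport that needs neither positive densities nor regular potentials. Its input is a local error profile, which we control at individual covariate values under an arbitrary design.

Each exponent has a precedent in a simpler problem. The exponent $s/(2s+d_Z)$ governs estimation of the $L^1$ norm of a regression function [11]. The exponent $(s+2)/(s+d)$ appears in Niles-Weed and Berthet [16], for estimating a possibly vanishing density in squared Wasserstein loss; their upper bound requires $s<1$. The margin exponent is that of classification under the mild density assumption of Audibert and Tsybakov [2]. Our lower bounds combine these constructions with moment matching [4, 11]. The main work is to show that nothing worse can happen, however complicated the zero set of the density is and however it moves with the covariate.

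**Organization.** Section 2 gives the model and assumptions. Section 3 presents the estimator and the results. Section 4 discusses limitations. The appendices contain all proofs.

**Notation.** We write $|A|$ for Lebesgue measure. The partition of $[0,1]^{d_Y}$ into dyadic cubes of side $2^{-j}$ is $\mathcal D_j$, and $\operatorname{avg}_j$ is the average over $Q\in\mathcal D_j$. Constants $c,C>0$ may depend on the dimensions, on $h$, and on the parameters in the assumptions. We set
$$
a=\frac{s}{2s+d_Z},\qquad \gamma_*=a\wedge\frac{s+2}{s+d},\qquad \gamma_\alpha=\frac{(1+\alpha)s}{(2+\alpha)s+d_Z},\qquad \bar\gamma=2a\wedge\frac{2(s+1)}{2s+d}.
$$

## 2 Preliminary

### 2.1 Potential Outcome Model and Conditional Optimal Transport

We observe $n$ independent copies of $(Z,W,Y)$. Here $Z\in[0,1]^{d_Z}$ has law $\mu$, the treatment is $W\in\{0,1\}$, and $Y=Y(W)\in[0,1]^{d_Y}$. Given $Z$, the treatment is independent of $(Y(0),Y(1))$. Let $\pi(z)=\mathbb P(W=1\mid Z=z)$, and let $p_z,q_z$ be the conditional densities of $Y(0),Y(1)$.

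Write $W_h$ for the minimum of $\int h$ over couplings of two laws. The lower endpoint of the PI set is [12]
$$
V_{\rm c}=\int W_h(p_z,q_z)\,\mu(dz).
$$
The upper endpoint is obtained from $-h$, so we discuss only $V_{\rm c}$.

For $h$ as in Assumption 2.3 below, fix a compactly supported $C^2$ extension to $\mathbb R^{2d_Y}$ and a large constant $\Lambda\ge 1+\|D^2h\|_\infty$. A pair $(\phi,\psi)$ of functions on $\mathbb R^{d_Y}$ is *admissible* if:

- $\phi(x)+\psi(y)\le h(x,y)$ everywhere;
- both functions are bounded by $\Lambda$ and are $\Lambda$-Lipschitz;
- both become concave after subtracting $(\Lambda-1)|\cdot|^2/2$.

Kantorovich duality [18] gives
$$
W_h(p,q)=\max_{(\phi,\psi)\text{ admissible}}\Big\{\int\phi\,p+\int\psi\,q\Big\}.
$$
Indeed, two $h$-transforms and a normalization turn any continuous dual solution on the cube into an admissible one. We call a maximizer an *optimal pair* for $(p,q)$.

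### 2.2 Hölder Classes and Semialgebraic Sets

The norm $\|\cdot\|_{C^s}$ controls the derivatives of order less than $s$, and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones. Let $\mathcal H$ be the set of functions $(z,y)\mapsto p_z(y)$ on $[0,1]^d$ with $C^s$ norm at most $L$ such that every $p_z$ is a probability density.

Let $\mathcal S_D$ be the class of Boolean combinations of at most $D$ polynomial inequalities of degree at most $D$. It has finite VC dimension [7]. For finite measures, put
$$
\mathsf d(\nu,\nu')=\sup_{A\in\mathcal S_D}\big|\sqrt{\nu(A)}-\sqrt{\nu'(A)}\big|.
$$
Throughout, $D$ is a sufficiently large constant that depends only on $s$ and the dimensions.

### 2.3 Assumption

**Assumption 2.1 (Overlap).** $\pi_0\le\pi(z)\le1-\pi_0$ for some $\pi_0\in(0,1/2]$.

**Assumption 2.2 (Smoothness).** $p,q\in\mathcal H$.

**Assumption 2.3 (Objective).** $h$ is $C^2$ on a neighborhood of $[0,1]^{2d_Y}$.

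Let $\mathcal M$ be the set of all $(\mu,\pi,p,q)$ satisfying Assumptions 2.1 and 2.2. The law $\mu$ may be discrete or singular, and $\pi$ need only be measurable. The faster rates use one more condition.

**Assumption 2.4 (Margin).** Let $\alpha\in(0,1]$. There are a measurable function $\beta$ with values in $(0,1]$ and log-concave functions $p_z^*$ such that
$$
\beta(z)\,p_z^*\le p_z\le p_z^*\quad\text{for $\mu$-a.e. }z,\qquad \mu\{\beta\le\lambda\}\le L\lambda^\alpha\quad\text{for all }\lambda>0.
$$

Let $\mathcal M_\alpha\subset\mathcal M$ be the corresponding submodel. The condition limits how often the control density has a deep valley, and it places no restriction on $q$. For a suitable $L$, it holds with $\alpha=1$ if $p$ is bounded away from zero. It also holds with $\alpha=1$ if every $p_z$ is log-concave, as in a location model with compactly supported log-concave noise.

## 3 Main Result

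### 3.1 Minimum-Distance COT Estimator

Assume for simplicity that $3$ divides $n$, and split the sample into equal folds $I_1,I_2,I_3$. Let $D_0$ be the dimension of the space of polynomials of degree less than $s$ in $d_Z$ variables.

**Definition 3.1 (COT estimator).**

(i) *Densities.* Put
$$
\hat P=\frac3n\sum_{i\in I_1}(1-W_i)\delta_{(Z_i,Y_i)},\qquad \hat\mu_0=\frac3n\sum_{i\in I_1}(1-W_i)\delta_{Z_i}.
$$
Let $\hat p$ minimize $\mathsf d(\hat P,\hat\mu_0\otimes p')$ over $p'\in\mathcal H$, up to an error $1/n$. Define $\hat q$ from the treated units in the same way.

(ii) *Potentials.* For each $z$, let $(\hat\phi_z,\hat\psi_z)$ be an optimal pair for $(\hat p_z,\hat q_z)$.

(iii) *Weights.* Fix a dyadic $b\asymp n^{-1/(s+d_Z)}$. For each $z$, consider weights on the control units of $I_2$ that lie in the same dyadic cube of side $b$ as $z$. Require that $\sum_i|w_i|\le D_0$, and that $\sum_iw_i\Pi(Z_i)=\Pi(z)$ for every polynomial $\Pi$ of degree less than $s$. Let $w^0(z)$ minimize $\max_i|w_i|$ under these constraints, with $w^0(z)=0$ if they are infeasible. Define $w^1(z)$ from the treated units in the same way.

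(iv) *Value.* Set
$$
\hat V=\frac3n\sum_{l\in I_3}\sum_{i\in I_2}\Big\{w_i^0(Z_l)\,\hat\phi_{Z_l}(Y_i)+w_i^1(Z_l)\,\hat\psi_{Z_l}(Y_i)\Big\}.
$$

All choices are made measurably. Step (i) is a minimum-distance estimator in the spirit of Yatracos [19]. Evaluating estimated potentials on fresh data follows [9]. The estimator uses $s$ and $L$, but it does not use $\mu$, $\pi$ or $\alpha$.

### 3.2 Minimax Rate under Smoothness Alone

The main source of error is the *dual gap*
$$
G(z)=W_h(p_z,q_z)-\int\hat\phi_z\,p_z-\int\hat\psi_z\,q_z\ \ge0.
$$
We first fix $z$ and drop it from the notation. At scale $2^{-j}$, we measure the density error only where the density is of order $2^{-js}$ or less. Let $H=H(s,d,L)$ and $D_1=D_1(s,d)$ be large constants, fixed in Appendix B.

**Definition 3.2 (Error profile).** Numbers $e_Q\in(0,1]$, indexed by the dyadic cubes, form an *error profile* if, for every $j\ge0$ and $Q\in\mathcal D_j$,
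$$
\Big|\int_A(\hat p-p)\Big|\le H2^{-js}|A|^{1-a}\big(e_Q|Q|\big)^a\tag{1}
$$
for all $A\in\mathcal S_{D_1}$ contained in $Q\cap\{p+\hat p\le H2^{-js}\}$, and the same holds for $(q,\hat q)$.

The choice $e_Q=1$ always satisfies (1). One may read $1/e_Q$ as an effective sample size.

**Proposition 3.1 (Stability).** Let $p,q,\hat p,\hat q$ be probability densities on $[0,1]^{d_Y}$ with $C^s$ norm at most $L$, and let $(e_Q)$ be an error profile. Under Assumption 2.3, the dual gap of any optimal pair for $(\hat p,\hat q)$ satisfies
$$
G\le C\sum_{j\ge0}2^{-j(s+2)}\big(\operatorname{avg}_je_Q\big)^{\gamma_*}.\tag{2}
$$
If $\beta p^*\le p\le p^*$ for a log-concave $p^*$ and some $\beta\in(0,1]$, then also
$$
G\le C\sum_{j\ge0}2^{-js}\operatorname{avg}_j\Big\{e_Q^{s/(s+d)}+\min\big(e_Q^a,\ e_Q^{2a}/\beta\big)\Big\}.\tag{3}
$$

Next we bound the profile of the estimator. The bound holds on average over $z$, because some covariate values carry little information.

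**Proposition 3.2 (Key estimation bound).** Under Assumptions 2.1 and 2.2, with probability at least $1-C/n$ there are error profiles $(e_Q(z))$, measurable in $z$, such that
$$
\int e_Q(z)\,\mu(dz)\le \bar e_j:=1\wedge\frac{C(\log n)^C\,2^{j(s+d)}}{n}\qquad\text{for all }j\ge0,\ Q\in\mathcal D_j.
$$

**Proposition 3.3 (Evaluation error).** Under Assumptions 2.1–2.3,
$$
\mathbb E\Big|\hat V-V_{\rm c}+\int G\,d\mu\Big|\le C\big(n^{-1/2}+n^{-s/(s+d_Z)}\big)\log n.
$$

These three bounds give the upper half of our first theorem.

**Theorem 3.1 (Minimax rate).** Let $s>0$ and $d_Y,d_Z\ge1$. Under Assumption 2.3,
$$
\sup_{\mathcal M}\mathbb E|\hat V-V_{\rm c}|\le C(\log n)^C\,n^{-\gamma_*},\qquad \gamma_*=\min\Big\{\frac{s}{2s+d_Z},\ \frac{s+2}{s+d_Y+d_Z}\Big\}.
$$
If $h(x,y)=|x-y|^2$ and $L\ge L_0(s,d)$, then for all large $n$,
$$
\inf_{\check V}\sup_{\mathcal M}\mathbb E|\check V-V_{\rm c}|\ge c(\log n)^{-4}\,n^{-\gamma_*},
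$$
where the infimum is over all estimators. The lower bound holds even if $\mu$ is known to be uniform and $\pi\equiv1/2$.

The outcome dimension disappears from the exponent when $d_Y\le s+4+2d_Z/s$. The covariate dimension always matters. Confounding and roughness of the covariate law cost at most logarithmic factors. Table 1 compares the available rates.

**Table 1.** Rates for COT value estimation, with logarithmic factors omitted. The rows concern different models.

| Reference | Rate | Main conditions |
|---|---|---|
| [12] | $n^{-1/((2\vee d_Y)+d_Z)}$ | Lipschitz conditional laws |
| [9] | $n^{-1/2}$ | Rate conditions on nuisance estimates |
| [13] | $n^{-s/(2s+d)}$ | Positive smooth joint densities, Lipschitz $h$ |
| [13] | $n^{-2s/(2s+d)}\vee n^{-1/2}$ | Also quadratic $h$ and regular potentials |
| Theorem 3.1 | $n^{-\gamma_*}$ | Smooth conditional densities, overlap, $h\in C^2$ |
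| Theorem 3.2 | $n^{-\gamma_\alpha}\vee n^{-1/2}$ | Also the margin condition and $s>d$ |

### 3.3 Statistical Inference under a Margin Condition

The failure of root-$n$ estimation has a simple source. Suppose that both conditional laws consist of the same two separated clusters, with weights that depend on $z$. The transport cost is then comparable to the absolute difference of the weights, so $V_{\rm c}$ behaves like an $L^1$ norm. Assumption 2.4 limits the probability of such covariate values.

**Theorem 3.2 (Minimax rate with a margin).** Let $s>d$ and $\alpha\in(0,1]$. Under Assumption 2.3,
$$
\sup_{\mathcal M_\alpha}\mathbb E|\hat V-V_{\rm c}|\le C(\log n)^C\big(n^{-1/2}\vee n^{-\gamma_\alpha}\big).
$$
If $h(x,y)=|x-y|^2$ and $L\ge L_0(s,d)$, then for all large $n$,
$$
\inf_{\check V}\sup_{\mathcal M_\alpha}\mathbb E|\check V-V_{\rm c}|\ge c\big(n^{-1/2}\vee(\log n)^{-9}n^{-\gamma_\alpha}\big),
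$$
even if $\pi\equiv1/2$ is known. In particular, uniform root-$n$ estimation is impossible for this objective when $\alpha s<d_Z$.

Now suppose that $\pi$ is known. For optimal pairs $(\phi_z,\psi_z)$, put $m_0(z)=\int\phi_zp_z$ and $m_1(z)=\int\psi_zq_z$. The dual score of [9] is
$$
\Psi=m_0(Z)+m_1(Z)+\frac{1-W}{1-\pi(Z)}\{\phi_Z(Y)-m_0(Z)\}+\frac{W}{\pi(Z)}\{\psi_Z(Y)-m_1(Z)\}.
$$
For each unit $i$, let $\hat\Psi_i$ be this score with $(p,q,\phi,\psi)$ replaced by the output of steps (i) and (ii), computed on the cyclically preceding fold. Let $\tilde V$ and $\hat\sigma^2$ be the mean and variance of these $n$ scores.

**Theorem 3.3 (Asymptotic normality).** Suppose that Assumptions 2.1–2.4 hold, that $\pi$ is known, and that $s>d$ and $\alpha s>d_Z$. Then $\sup_{\mathcal M_\alpha}\mathbb E|\tilde V-V_{\rm c}|\le Cn^{-1/2}$. At every point of $\mathcal M_\alpha$,
$$
\sqrt n\,(\tilde V-V_{\rm c})\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \hat\sigma^2\xrightarrow{p}\sigma^2:=\operatorname{Var}(\Psi).
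$$
If $\sigma^2>0$, the Wald interval therefore has asymptotically exact coverage.

**Remark 3.1 (Log-concave outcomes).** When $\alpha=1$, the condition $s>d$ implies $\alpha s>d_Z$. Normal inference then holds for every $C^2$ objective as soon as one arm has log-concave conditional densities. The objective need not be convex, and an optimal transport map need not exist.

## 4 Discussion and Conclusion

Smoothness of the conditional densities determines the minimax exponent of the sharp causal bounds, but it does not give root-$n$ estimation. A margin condition on the valleys of one conditional density restores normal inference in experiments. For $s>d$, the critical margin exponent is $d_Z/s$.

Several questions remain. We have not determined the logarithmic factors, nor whether the exact rate $n^{-1/2}$ is attainable at $\alpha s=d_Z$. The lower bounds are proved only for the quadratic objective. Theorems 3.2 and 3.3 require $s>d$, so they do not recover the range $d/2<s\le d$ that [13] treats under positivity and smooth potentials. Finally, step (i) of the estimator is a theoretical construction. We give no efficient algorithm for it and report no experiments.

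## Appendix A. Auxiliary Results

**Notation.** We write $k=d_Y$ and $m=d_Z$. At level $j$ we write $\ell=2^{-j}$ and $t=\ell^s$.

A set is *simple* if it belongs to $\mathcal S_{D'}$ for some $D'$ that depends only on $s$ and the dimensions. A map is simple if its graph is. Boolean operations, images, preimages, compositions and derivatives preserve simplicity [7], and we apply them a bounded number of times. We choose $D_1$ to cover all the test sets in Appendix B, and then $D$ to cover those in Appendix C.

### A.1 Charts with Controlled Jacobians

Let $r=2\vee\lceil s\rceil$. We use the cellular form of the Yomdin–Gromov lemma [3], which is uniform in families.

> Let $S\subset[-1,1]^l$ be simple, and let $F$ be a simple map from $S$ to a cube of fixed size and dimension. Then $S$ is the union of the images of at most $C$ simple $C^r$ maps $\Theta$ with $\|\Theta\|_{C^r}+\|F\circ\Theta\|_{C^r}\le C$. The domain of each $\Theta$ is a product of $l$ factors, each equal to $(0,1)$ or to a point. The $i$th coordinate of $\Theta$ depends only on the first $i$ variables and is strictly increasing in the $i$th.

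In particular, $\Theta$ is injective, and so is its truncation to any initial set of coordinates. We place the one-point factors at $1/2$.

**Lemma A.1.** Let $m,k\ge0$, and let $S\subset[-1,1]^m\times[-1,1]^k$ and $F$ be as above. There is a countable family of simple $C^r$ maps
$$
\Phi(\zeta,\xi)=\big(\Phi^Z(\zeta),\Phi^Y(\zeta,\xi)\big):(0,1)^m\times(0,1)^k\to S.
$$
Each comes with a number $v_\Phi\in(0,1]$ and a simple set $U_\Phi\subset(0,1)^m$ on which $\Phi^Z$ is injective, and the following hold.

(a) $\|\Phi\|_{C^r}+\|F\circ\Phi\|_{C^r}\le C$.

(b) Each $\Phi^Y(\zeta,\cdot)$ is injective, and $cv_\Phi\le|\det\partial_\xi\Phi^Y|\le Cv_\Phi$.

(c) For every $z$, the sets $\Phi^Y(\zeta,(0,1)^k)$ with $\zeta\in U_\Phi$ and $\Phi^Z(\zeta)=z$ are disjoint. They cover the fiber $S_z$ up to a null set.

(d) $\sum_\Phi v_\Phi^\theta\le C\theta^{-C}$ for all $\theta\in(0,1]$.

*Proof.* We use induction on $k$. For $k=0$, take the maps $\Theta$, extended to be constant in their one-point variables, and set $v_\Phi=1$. Let $U_\Phi$ consist of the points of the original domain whose image is not covered by an earlier map. This covers $S$ exactly.

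Let $k\ge1$, and first ignore $F$. By cell decomposition [7], $S$ is a disjoint union of boundedly many graphs and bands $\{f_-<y_k<f_+\}$ over simple bases. The graphs have null fibers and are discarded. Split each base into the sets
$$
\{2^{-i-1}<f_+-f_-\le2^{-i}\},\qquad i\ge0.
$$
Apply the induction hypothesis to each, with the map $(f_-,f_+)$. Append to each resulting chart the coordinate $(1-\xi_k)f_-+\xi_kf_+$, and multiply its weight $v_\Phi$ by $2^{-i}$. This proves (a)–(c) without $F$.

Now take the maps $\Theta$ for $(S,F)$. Discard those with a one-point factor among the last $k$, since their images have null fibers. From the domain of each remaining map, remove the points whose image is covered by an earlier remaining map. Split what is left into the sets
$$
\{C2^{-i-1}<|\det\partial_\xi\Theta^Y|\le C2^{-i}\},\qquad i\ge0.
$$
Their images are disjoint. By the area formula they cover every fiber up to a null set. Apply the case without $F$ to each of these sets, compose its charts with $\Theta$, and multiply their weights by $2^{-i}$. This gives (a)–(c).

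The construction has boundedly many stages, and each multiplies the bound in (d) by $C\sum_i2^{-i\theta}\le C/\theta$. ∎

We will use the following consequence twice. Suppose that $\|f\|_{C^s}\le2L$ on a cube of side $\ell$, and that $|f|\le Ct$ on a simple subset $S$. Let $F$ be $t^{-1}$ times a Taylor polynomial of $f$ on the cube, of degree $\lceil s\rceil-1$. Then $F$ is bounded on $S$. After rescaling to the unit cube, $f/t-F$ has $C^s$ norm at most $C$. By (a), therefore,
$$
\text{the pullback of }f/t\text{ by any chart for }(S,F)\text{ has }C^s\text{ norm at most }C.\tag{4}
$$

### A.2 Pointwise Recovery under an Arbitrary Design

Let $\nu$ be a finite measure on $[0,1]^m$. For dyadic $b$, let $B$ be the dyadic cube of side $b$ containing $\zeta$, and define
$$
\operatorname{dep}_b(\zeta)=\inf_{\deg\Pi<s}\nu\big\{\zeta'\in B:\ |\Pi(\zeta')|\ge|\Pi(\zeta)|/D_0\big\}.
$$
This function is upper semicontinuous on $B$, hence measurable. The next proof is a leave-one-out argument of the kind used in sample compression.

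**Lemma A.2.** For every $x>0$, $\ \nu\{\zeta\in B:\operatorname{dep}_b(\zeta)<x\}\le D_0(D_0+1)x$.

*Proof.* Call this set $X$, and assume $\nu(X)>0$. Draw $\zeta_0,\dots,\zeta_{D_0}$ independently from $\nu$ conditioned on $X$. Their evaluation functionals on polynomials are linearly dependent. Hence one of them is a combination of the others with coefficients in $[-1,1]$.

By exchangeability and Fubini's theorem, there is a fixed $\zeta_0\in X$ that has this property with probability at least $1/(D_0+1)$. On that event, every $\Pi$ satisfies $|\Pi(\zeta_i)|\ge|\Pi(\zeta_0)|/D_0$ for some $i\ge1$. A union bound for each fixed $\Pi$ gives
$$
\frac1{D_0+1}\le D_0\,\frac{\operatorname{dep}_b(\zeta_0)}{\nu(X)}<\frac{D_0\,x}{\nu(X)}.\qquad∎
$$

**Lemma A.3.** For $N\ge1$, there is a measurable $e:[0,1]^m\to(0,1]$ with
$$
\int e\,d\nu\le C\big(1+\nu([0,1]^m)\big)\frac{\log^2(2N)}{N}
$$
that has the following property. Let $0<v\le1$ and $\|\Xi\|_{C^s}\le1$. Suppose that
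$$
\inf_B(\pm\Xi)\le\big(Nv\,\nu(B)\big)^{-1/2}
$$
for both signs, whenever $B$ is the intersection of a dyadic cube with a set $\{\Pi\ge0\}$, $\deg\Pi<s$. Then $|\Xi|\le C(e/v)^a$ everywhere.

*Proof.* Put
$$
e=1\wedge\max\Big\{\frac1N,\ \max_b\frac{b^m}{N\operatorname{dep}_b}\Big\},
$$
where $b$ ranges over the dyadic numbers in $[1/N,1]$. Lemma A.2 gives $\nu\{e>x\}\le C\log(2N)/(Nx)$ for $x\ge1/N$. Integrating in $x$ proves the first claim.

Fix $\zeta$. We may assume $e(\zeta)<v$. Choose a dyadic $b\in[1/N,1]$ with $b\asymp(e(\zeta)/v)^{1/(2s+m)}$, and let $\Pi$ be the Taylor polynomial of $\Xi$ at $\zeta$. For one choice of sign, the part of the cube where $\pm\Pi\ge|\Xi(\zeta)|/D_0$ has measure at least $\operatorname{dep}_b(\zeta)/2\ge b^m/(2Ne(\zeta))$. The hypothesis gives
$$
|\Xi(\zeta)|/D_0-Cb^s\le\big(2e(\zeta)/(vb^m)\big)^{1/2},
$$
which proves the second claim. ∎

### A.3 Relative Deviations

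**Lemma A.4.** Let $\hat\nu$ be the empirical measure of $n'=n/3$ independent points, not necessarily identically distributed, and let $\nu=\mathbb E\hat\nu$. With probability at least $1-1/n$,
$$
\mathsf d(\hat\nu,\nu)\le\epsilon:=C\sqrt{\log n/n}.
$$

*Proof.* This is the Vapnik–Chervonenkis argument. An independent copy satisfies $\mathbb E(\sqrt{\hat\nu'(A)}-\sqrt{\nu(A)})^2\le1/n'$ for each $A$. Thus
$$
\mathbb P\big\{\mathsf d(\hat\nu,\nu)>x+\sqrt{2/n'}\big\}\le2\,\mathbb P\{\mathsf d(\hat\nu,\hat\nu')>x\}.
$$
Swap each point with its copy at random. By Hoeffding's inequality, $|\hat\nu(A)-\hat\nu'(A)|$ exceeds $x\sqrt{\hat\nu(A)+\hat\nu'(A)}$ with conditional probability at most $2e^{-n'x^2/2}$. Sauer's lemma and a union bound finish the proof. ∎

To apply the lemma to one arm, send the units of the other arm to a point outside all test sets.

## Appendix B. Proof of Proposition 3.1

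Let $(\phi,\psi)$ and $(\hat\phi,\hat\psi)$ be optimal for $(p,q)$ and $(\hat p,\hat q)$, respectively. Let $\hat G\ge0$ be the dual gap of $(\phi,\psi)$ in the problem $(\hat p,\hat q)$. Put $u=\hat\phi-\phi$, $u'=\hat\psi-\psi$ and $f=\hat p-p$. Then
$$
G\le R:=G+\hat G=\int uf+\int u'(\hat q-q).\tag{5}
$$
We will bound each integral by a small multiple of $R$ plus an error term.

The functions $\varphi=\Lambda|\cdot|^2/2-\phi$ and $\hat\varphi=\Lambda|\cdot|^2/2-\hat\phi$ are $1$-strongly convex. Let $\Gamma=\varphi+\hat\varphi$, and write
$$
\Delta_w\Gamma(x)=\Gamma(x+w)+\Gamma(x-w)-2\Gamma(x).
$$
For any Lipschitz function $F$ on $[-\delta,1+\delta]$,
$$
\int_0^1\Delta_\delta F=\int_0^\delta\big\{F(1+x)-F(1+x-\delta)-F(x)+F(x-\delta)\big\}\,dx\le2\operatorname{Lip}(F)\,\delta^2.\tag{6}
$$

### B.1 What the Dual Gap Controls

**Lemma B.1.** There is a function $g\ge0$ with $\int gp\le G$ and $\int g\hat p\le\hat G$ such that, for a.e. $x$,
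$$
|\nabla u(x)\cdot w|\le g(x)+\Delta_w\Gamma(x)\qquad\text{for all }w\in\mathbb R^k.\tag{7}
$$

*Proof.* Let $g(x)$ be the smallest number for which (7) holds. Let $\varpi$ be an optimal coupling of $(p,q)$. The slack $\sigma(x,y)=h(x,y)-\hat\phi(x)-\hat\psi(y)$ has $\varpi$-integral $G$.

For $\varpi$-a.e. $(x,y)$, both $\phi$ and $\hat\phi$ are differentiable at $x$, and $\nabla\phi(x)=\nabla_xh(x,y)$. Since $\hat\psi(y)\le h(x+w,y)-\hat\phi(x+w)$,
$$
\begin{aligned}
\sigma(x,y)&\ge\hat\phi(x+w)-\hat\phi(x)-\nabla\phi(x)\cdot w-\tfrac\Lambda2|w|^2\\
&=\nabla u(x)\cdot w-\{\hat\varphi(x+w)-\hat\varphi(x)-\nabla\hat\varphi(x)\cdot w\}.
\end{aligned}
$$
By convexity, the term in braces is at most $\Delta_w\Gamma(x)$. Hence $g(x)\le\sigma(x,y)$, and so $\int gp\le G$. Exchanging the two problems gives the other bound. ∎

Variance inequalities like the next one were obtained in [5, 6] from the Prékopa–Leindler and Brascamp–Lieb inequalities. We give a direct proof from (7).

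**Lemma B.2.** Suppose that $\beta p^*\le p\le p^*$ with $p^*$ log-concave. Then there is a number $\bar u$ with $|\bar u|\le2\Lambda$ such that
$$
I:=\int(u-\bar u)^2p+\int(u'+\bar u)^2q\le CG/\beta.
$$

*Proof.* Let $X,X'$ be independent with density $\rho=p^*/\int p^*$, and let $X_\tau=(1-\tau)X+\tau X'$. Integrate (7) along this segment with $w=\delta(X'-X)$. By (6), almost surely
$$
\delta\,|u(X')-u(X)|\le\int_0^1g(X_\tau)\,d\tau+C\delta^2\qquad\text{for all }\delta\in[0,1].
$$
As $u$ is bounded, optimizing in $\delta$ gives $|u(X')-u(X)|^2\le C\int_0^1g(X_\tau)\,d\tau$.

The density of $X_\tau$ at $x$ is $\int\rho(x-\tau w)\rho(x+(1-\tau)w)\,dw$. By log-concavity, the integrand is bounded by each of
$$
\rho(x)\,\rho(x+(1-2\tau)w)\qquad\text{and}\qquad\rho(x)\{\rho(x-\tau w)+\rho(x+(1-\tau)w)\}.
$$
Use the second bound for $\tau\in[1/3,2/3]$ and the first otherwise. The density is then at most $2\cdot3^k\rho(x)$. With $\bar u=\int u\rho$, we obtain
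$$
\int(u-\bar u)^2p\le\int(u-\bar u)^2p^*\le C\int gp^*\le CG/\beta.
$$
Finally, $u(x)+u'(y)=-\sigma(x,y)$ holds $\varpi$-a.e., and $0\le\sigma\le C$. So $\int(u'+\bar u)^2q\le2\int(u-\bar u)^2p+CG$. ∎

### B.2 Cells Adapted to the Potentials

Let $K$ be a large constant, chosen in Lemma B.4. At level $j$, an *$\omega$-frame* for a set $S$ is an invertible affine map $T$ such that:

- $\|DT\|\le\ell$ and $S\subset T([-1,1]^k)$;
- on the ball of radius $K^2$ about the origin, each of $\varphi\circ T$ and $\hat\varphi\circ T$ is the sum of an affine function and an $\omega$-Lipschitz function.

Given a frame, let $u^T$ be an affine function such that $(u-u^T)\circ T$ vanishes at the origin and is $2\omega$-Lipschitz on that ball.

The next construction is a functional version of Macbeath regions [1, 8]. The count uses the logarithmic Laplace transform, as in [10].

**Lemma B.3.** Each $Q\in\mathcal D_j$ can be partitioned into $n_Q$ simple cells, each with an $\ell^2$-frame, so that $\operatorname{avg}_jn_Q^2\le C_K$. For $j\ge1$, each cell meets at most $C$ cells of level $j-1$. The complexity of the cells does not depend on $K$.

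*Proof.* Let $M(x)=M_j(x)=\{w:\Delta_w\Gamma(x)\le\ell^2\}$. This is a symmetric convex body inside the ball of radius $\ell$, and $M_j(x)\subset M_{j-1}(x)\subset4M_j(x)$. After subtracting a supporting affine function at $x$, each of $\Gamma,\varphi,\hat\varphi$ takes values in $[0,\ell^2]$ on $x+M(x)$.

*Comparability.* For $w,w'\in\frac12M(x)$, it follows that $\Delta_{w'}\Gamma(x+w)\le2\ell^2$. Thus $M(x+w)\supset\frac14M(x)$. Applying this also at the point $x+w$ gives
$$
\tfrac14M(x)\subset M(x+w)\subset4M(x)\qquad\text{for }w\in\tfrac18M(x).\tag{8}
$$

*Volume.* We claim that
$$
\int_{[-1,2]^k}|M(x)|^{-2}\,dx\le C\ell^{-2k}.\tag{9}
$$
Let $x(y)$ and $\Sigma(y)$ be the mean and covariance of the density proportional to $\exp\{(x\cdot y-\Gamma(x))/\ell^2\}$. This exponential family has full support and is defined for all $y$. So $y\mapsto x(y)$ is a diffeomorphism of $\mathbb R^k$, with derivative $\Sigma(y)/\ell^2$.

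An isotropic log-concave density is at most $C_k$ everywhere, and at least $c_k$ on the ball of radius $c_k$ about the origin [14]. Therefore $\Gamma(x)-x\cdot y$ is within $C\ell^2$ of its minimum on $x(y)+c\,\Sigma(y)^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball. This has two consequences.

First, $M(x(y))$ contains $c'\Sigma(y)^{1/2}\mathbb B$, so $|M(x(y))|^2\ge c\det\Sigma(y)$. Second, comparing the values at $x(y)$ and $x(y)+y/|y|$ gives $|y|\le C$ whenever $x(y)\in[-1,2]^k$. The change of variables $x=x(y)$ proves (9).

*Cells.* Put $\varsigma=1/(8K^2)$ and $\varsigma'=\varsigma/(17\sqrt k)$. Choose a maximal family of disjoint sets $x_i+\varsigma'M(x_i)$ with $x_i\in[0,1]^k$. By John's theorem, there are centered ellipsoids with $\mathcal E_i\subset M(x_i)\subset\sqrt k\,\mathcal E_i$. By maximality and (8), the ellipsoids $x_i+\varsigma\mathcal E_i$ cover the cube.

If two of these ellipsoids meet, at the same level or at adjacent levels, then their bodies $M$ are comparable by (8). Comparing volumes of the disjoint smaller copies shows that each ellipsoid meets at most $C_k$ others at these levels.

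Remove from each ellipsoid the earlier ones of its level, and intersect with the cubes of $\mathcal D_j$. The resulting cells have complexity bounded in terms of $k$ alone. Let $T$ map $\mathbb B$ onto $x_i+\varsigma\mathcal E_i$. A convex function with values in $[0,\ell^2]$ on $\varsigma^{-1}\mathbb B$ is $2\varsigma\ell^2$-Lipschitz on half that ball. So $T$ is an $\ell^2$-frame.

Finally, the smaller copies of the ellipsoids meeting $Q$ lie in the concentric cube $3Q$. By (8), $n_Q\le C_K\int_{3Q}|M(x)|^{-1}dx$. The Cauchy–Schwarz inequality and (9) give $\sum_Qn_Q^2\le C_K\ell^{-k}$. ∎

### B.3 Density Layers

For $Q\in\mathcal D_j$, let $\Pi_Q$ be a Taylor polynomial of $p+\hat p$, so that $|p+\hat p-\Pi_Q|\le C_1t$ on $Q$. Put $C_2=C_1(2^s+1)/(2^s-1)$, and define
$$
E_j=\bigcup_{Q\in\mathcal D_j}\{x\in Q:\Pi_Q(x)>C_2t\},\qquad E_{-1}=\emptyset,\qquad S_j=E_j\setminus E_{j-1}.
$$
Since $C_2-C_1=2^{-s}(C_2+C_1)$, the sets $E_j$ increase, and their union is $\{p+\hat p>0\}$. Take $H=2L\vee2^s(C_1+C_2)$. Then
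$$
p+\hat p\le Ht\ \text{ outside }E_{j-1},\qquad p+\hat p\ge ct\ \text{ on }E_j.
$$
The sets $Q\cap S_j$ and $Q\setminus E_{j-1}$ are simple.

Let $\chi$ be a simple function with $|\chi|\le1$ that vanishes outside a subset of $Q\setminus E_{j-1}$ of volume at most $V$. Applying (1) to its level sets gives
$$
\Big|\int\chi f\Big|\le2HtV\min\{1,(e_Q|Q|/V)^a\}.\tag{10}
$$

**Lemma B.4.** Fix $0<\gamma<\bar\gamma$ and take $K$ large enough. Let $Q\in\mathcal D_j$, and let $S\subset Q\cap S_j$ be simple with an $\omega$-frame $T$. Up to a null set, $S$ is a disjoint union of simple sets $A$ with $\sum_A(|A|/|Q|)^\theta\le C_\theta$ for all $\theta\in(0,1]$.

Put $e_A=1\wedge(e_Q|Q|/|A|)$. For each $A$ there is an average $u_A$ of $u$, taken against a probability density on $A$ bounded by $C/|A|$, such that
$$
\sup_A|f|\le Ct\,e_A^{s/(2s+d)},\tag{11}
$$
$$
\Big|\int_A(u-u_A)f\Big|\le\frac18\int_Ag(p+\hat p)+C\omega t|A|\,e_A^\gamma,\tag{12}
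$$
$$
\Big|\int_A(u-u^T)f\Big|\le\frac14\int_Ag(p+\hat p)+C\omega t|A|\,e_A^{\gamma\wedge a}.\tag{13}
$$

*Proof.* Within this proof, constants do not depend on $K$. Apply Lemma A.1 with $m=0$ to $T^{-1}S$, using the Taylor polynomial from (4). The sets $A$ are the images of the maps $T\circ\Phi$. Since $|A|\le Cv_\Phi|Q|$, the summability follows from (d).

Fix one chart, and define
$$
\tilde u=u\circ T\circ\Phi,\qquad\tilde f=t^{-1}f\circ T\circ\Phi,\qquad J=|\det D(T\circ\Phi)|/|A|.
$$
Then $c\le J\le C$. Since $\|DT\|\le\ell$, (4) gives $\|\tilde f\|_{C^s}\le C$. Put $u_A=\int\tilde u$ and $\bar g=\int g\circ T\circ\Phi$. The lower bound on $p+\hat p$ gives
$$
t|A|\,\bar g\le C\int_Ag(p+\hat p).\tag{14}
$$

*Step 1 (The density error).* Let $B\subset(0,1)^k$ be a cube of side $b$. Let $\chi$ be either $J$ or a polynomial of degree less than $s$ bounded by $1$ on $B$. Changing variables in (10) gives
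$$
\Big|\frac1{|B|}\int_B\chi\tilde f\Big|\le C(e_Ab^{-k})^a.
$$
Let $\Pi$ be a Taylor polynomial of $\tilde f$ on $B$. By equivalence of norms on polynomials,
$$
\sup_B|\Pi|^2\le\frac C{|B|}\int_B\Pi^2\le C\sup_B|\Pi|\,\{b^s+(e_Ab^{-k})^a\}.
$$
Because $s+ak=a(2s+d)$, the two terms balance at $b_0=e_A^{1/(2s+d)}$. Hence $\|\tilde f\|_\infty\le Cb_0^s$, which is (11).

Let $\mathbb E_i$ denote averaging over dyadic cubes of side $2^{-i}$. The Poincaré inequality on cubes gives $\|\mathbb E_{i+1}\tilde u-\mathbb E_i\tilde u\|_1\le C2^{-i}\|\nabla\tilde u\|_1$. Therefore
$$
\begin{aligned}
\Big|\int(\tilde u-u_A)\tilde fJ\Big|&\le\sum_{i\ge0}\Big|\int(\mathbb E_{i+1}\tilde u-\mathbb E_i\tilde u)\,\mathbb E_{i+1}(\tilde fJ)\Big|\\
&\le C\|\nabla\tilde u\|_1\sum_{i\ge0}2^{-i}\min\{e_A^a2^{iak},b_0^s\}\le Ce_A^{\gamma/2}\|\nabla\tilde u\|_1.
\end{aligned}\tag{15}
$$
The last step holds because the sum is at most $C(e_A^a+b_0^{s+1})\log(2/e_A)$ and $\gamma<\bar\gamma$.

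*Step 2 (The gradient).* We show that
$$
\delta\|\nabla\tilde u\|_1\le k\bar g+C\omega\delta^2\qquad\text{for }0<\delta\le K.\tag{16}
$$
Let $x(\tau)$ be a coordinate curve of $\Phi$, extended affinely beyond $(0,1)$. Its derivative is bounded and Lipschitz. Subtract an affine function from $\Gamma\circ T$ to obtain $\Gamma_0$, which is $2\omega$-Lipschitz on $K^2\mathbb B$. For large $K$, all the points below lie in this ball.

Apply (7) with $w=\delta\,DT\,x'(\tau)$. The points $x(\tau)\pm\delta x'(\tau)$ are within $C\delta^2$ of $x(\tau\pm\delta)$. So, on almost every such curve,
$$
\delta\,|(u\circ T\circ x)'(\tau)|\le g(Tx(\tau))+\Delta_\delta(\Gamma_0\circ x)(\tau)+C\omega\delta^2\quad\text{for a.e. }\tau.
$$
Integrate in $\tau$ using (6). Then integrate over the other coordinates and sum over the $k$ directions. This proves (16).

Taking $\delta=Ke_A^{\gamma/2}$ in (16) and using (15), we get
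$$
\Big|\int_A(u-u_A)f\Big|\le Ct|A|\big(\bar g/K+K\omega e_A^\gamma\big).
$$
By (14), this gives (12) once $K$ is large.

*Step 3 (The affine part).* Use (7) with a step of length $K$ in the frame. This gives $|\nabla(u\circ T)|\le g\circ T/K+4\omega$ a.e. on $[-1,1]^k$. Averaging over the chart yields $|\nabla(u^T\circ T)|\le\bar g/K+6\omega$. Hence $|u_A-u^T|\le C(\bar g/K+\omega)$ on $A$. By (10),
$$
\Big|\int_A(u_A-u^T)f\Big|\le Ct|A|\,e_A^a(\bar g/K+\omega).
$$
Together with (12) and (14), this gives (13) for large $K$. ∎

### B.4 Conclusion of the Proof

For any $\theta\in(0,1)$, the sets in Lemma B.4 satisfy
$$
\sum_A|A|\,e_A^\theta\le|Q|\,e_Q^\theta\sum_A(|A|/|Q|)^{1-\theta}\le C|Q|\,e_Q^\theta.\tag{17}
$$

*Proof of (2).* We first check that $\gamma_*<\bar\gamma$. This is clear for $d=2$. For $d\ge3$, it follows from
$$
2(s+1)(s+d)-(s+2)(2s+d)=s(d-2)>0.
$$

Let $u_j$ equal $u^T$ on each level-$j$ cell of Lemma B.3, and let $u_{-1}=0$. Then $|u-u_j|\le C4^{-j}$. Telescoping gives
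$$
\int uf=\sum_{j\ge0}\int_{S_j}(u-u_j)f+\sum_{j\ge0}\int_{E_{j-1}^c}(u_j-u_{j-1})f.
$$
For the first sum, apply (13) and (17) to the part of $S_j$ in each cell, with $\omega=\ell^2$ and $\gamma=\gamma_*$. The sets $A$ are disjoint across all cells and levels. So the terms involving $g$ add up to at most $R/4$, by Lemma B.1.

For the second sum, $u_j-u_{j-1}$ is affine and bounded by $C\ell^2$ on each of at most $Cn_Q$ simple pieces of $Q$. By (10), each piece contributes at most $C\ell^2t|Q|e_Q^a$. Since $\gamma_*\le a$,
$$
\Big|\int uf\Big|\le\frac R4+C\sum_{j\ge0}2^{-j(s+2)}\operatorname{avg}_j\big(n_Qe_Q^{\gamma_*}\big).
$$
As $2\gamma_*<1$, the Cauchy–Schwarz and Jensen inequalities bound the last average by $C(\operatorname{avg}_je_Q)^{\gamma_*}$. The same argument applies to $\int u'(\hat q-q)$, and (5) gives (2).

*Proof of (3).* We now use whole cubes. The map $T(x)=x_Q+\ell x$, where $x_Q$ is a corner of $Q$, is a $C$-frame for $Q$. Apply Lemma B.4 to $S=Q\cap S_j$ with $\gamma=s/(s+d)<\bar\gamma$. Since $\int f=0$,
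$$
\int uf=\sum_A\int_A(u-u_A)f+\sum_A(u_A-\bar u)\int_Af.
$$
By (12) and (17), the first sum is at most $R/8+C\sum_j2^{-js}\operatorname{avg}_je_Q^{s/(s+d)}$ in absolute value.

Each term of the second sum is bounded by $C|u_A-\bar u|\,t|A|e_A^a$, and hence by $Ct|A|e_A^a$. If $e_A$ is below a small constant, then (11) gives $p\ge ct$ on $A$. In that case $t|A|(u_A-\bar u)^2\le C\int_A(u-\bar u)^2p$, and we may use Young's inequality. Otherwise $e_A^a\le Ce_A^{2a}/\beta$. In both cases, for any $\kappa>0$,
$$
\Big|(u_A-\bar u)\int_Af\Big|\le\kappa\beta\int_A(u-\bar u)^2p+C_\kappa\,t|A|\min\big(e_A^a,e_A^{2a}/\beta\big).
$$
Sum over $A$, using (17) with $\theta=a$ and with $\theta=2a<1$. Repeat the argument for $u'+\bar u$ and $(q,\hat q)$. Then (5) bounds $R$ by $R/4+\kappa\beta I$ plus the right side of (3). By Lemma B.2, $\kappa\beta I\le R/4$ for small $\kappa$. This proves (3). ∎

## Appendix C. Proofs of the Estimation Bounds

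### C.1 Proof of Proposition 3.2

We treat the control arm. At the end, take the maximum of the profiles of the two arms.

Apply Lemma A.4 to $\hat P$ conditionally on all $(Z_i,W_i)$, and also to $\hat\mu_0$. Write $f=\hat p-p$. By the definition of $\hat p$ and by overlap, with probability at least $1-C/n$ all simple sets $A$ and $B$ satisfy
$$
\Big|\int_Af\,dy\,d\hat\mu_0\Big|\le C\epsilon\Big(\int_A(p+\hat p)\,dy\,d\hat\mu_0\Big)^{1/2},\tag{18}
$$
$$
\mu(B)\ge C\epsilon^2\quad\Longrightarrow\quad\hat\mu_0(B)\ge c\,\mu(B).\tag{19}
$$
The rest of the proof is deterministic. Fix $Q\in\mathcal D_j$, and put $N=t\ell^d/\epsilon^2\le n$. If $N<1$, take $e_Q=1$. From now on, assume $N\ge1$.

*Step 1 (Charts that follow the low-density set).* Let $Q'$ be a dyadic covariate cube of side $\ell$. A sublevel set of the Taylor polynomial of $p+\hat p$ gives a simple set $S\subset Q'\times Q$ such that, within this cube,
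$$
\{p+\hat p\le Ht\}\subset S\subset\{p+\hat p\le Ct\}.
$$
Rescale $Q'\times Q$ to the unit cube and apply Lemma A.1. By (4), $\tilde f=t^{-1}f\circ\Phi$ has $C^s$ norm at most $C$ for each chart.

Keep the charts with $v_\Phi\ge1/N$. By (d) with $\theta=1/(1+\log N)$, there are at most $C(\log n)^C$ of them. In each fiber, the discarded charts have total volume at most $v_0=C(\log n)^C/N$.

*Step 2 (One chart).* Let $\nu$ and $\hat\nu$ be the pullbacks to $U_\Phi$ of $\ell^{-m}\mu$ and $\ell^{-m}\hat\mu_0$. Let $e_\Phi$ be the function given by Lemma A.3 for $(\nu,N)$.

Fix $\zeta_0\in U_\Phi$ and a simple set $A\subset\Phi^Y(\zeta_0,(0,1)^k)$ of volume $v>0$. Let $\tilde A$ be its preimage, and write $J=|\det\partial_\xi\Phi^Y|$. Define
$$
\Xi(\zeta)=\frac1v\int_{\tilde A}\tilde f(\zeta,\xi)\,J(\zeta_0,\xi)\,d\xi.
$$
Then $\|\Xi\|_{C^s}\le C$. Also, $v\,\Xi(\zeta_0)$ is the integral of $f/t$ over $A$ in the fiber above $\Phi^Z(\zeta_0)$.

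Let $B\subset U_\Phi$ be simple. The ratio $J(\zeta_0,\xi)/J(\zeta,\xi)$ defines a bounded simple function on $\Phi(B\times\tilde A)$, and the fibers of this set have volume at most $Cv$. Apply (18) to the level sets of this ratio. After rescaling, we get
$$
\Big|\int_B\Xi\,d\hat\nu\Big|\le C\big(\hat\nu(B)/(Nv)\big)^{1/2}.
$$
If $\nu(B)\ge C/N$, then (19) gives $\hat\nu(B)\ge c\nu(B)$. Hence
$$
\inf_B(\pm\Xi)\le C\big(Nv\,\nu(B)\big)^{-1/2}.
$$
If $\nu(B)<C/N$, the same bound follows from $|\Xi|\le C$. Since $\nu$ is carried by $U_\Phi$, Lemma A.3 applies to $\Xi/C$ and gives
$$
v\,|\Xi(\zeta_0)|\le Cv^{1-a}e_\Phi(\zeta_0)^a.\tag{20}
$$

*Step 3 (Summation).* For $z\in Q'$, let $e(z)=v_0+\sum_\Phi e_\Phi(\zeta)$. The sum is over the kept charts for which $\Phi^Z(\zeta)=z$ has a solution $\zeta\in U_\Phi$.

Split any set $A$ from Definition 3.2 among these charts, using (c). The remaining part has relative volume $v'\le v_0$, and contributes at most $Cv'\le C(v')^{1-a}v_0^a$. By (20) and Hölder's inequality, in the original coordinates,
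$$
\Big|\int_A(\hat p_z-p_z)\Big|\le Ct\,|A|^{1-a}\big(e(z)|Q|\big)^a.
$$
Thus $e_Q=1\wedge Ce$ satisfies (1). Lemma A.3 also gives
$$
\int_{Q'}e\,d\mu\le C(\log n)^C\,\frac{\ell^m+\mu(Q')}N.
$$
Summing over $Q'$ proves the proposition. ∎

### C.2 Proof of Proposition 3.3

Condition on the first fold. The weights have $\ell^1$ norm at most $D_0$, so the summands indexed by $I_3$ are bounded. Replacing their average by the $\mu$-integral costs $Cn^{-1/2}$ in expectation.

We treat the control term. Condition also on $(Z_i,W_i)_{i\in I_2}$. We may assume that (19) holds for this fold, since it fails with probability at most $1/n$.

Define $\operatorname{dep}_b$ using $\nu=\mu$, and call $z$ *good* if $\operatorname{dep}_b(z)\ge C\epsilon^2$. By Lemma A.2, the other points have total measure at most $Cb^{-m}\epsilon^2$, which bounds their contribution to the error.

Let $z$ be good, and let $\Pi$ have degree less than $s$. By (19), at least $cn\operatorname{dep}_b(z)$ control units in the cube of $z$ satisfy $|\Pi(Z_i)|\ge|\Pi(z)|/D_0$. Spread total absolute weight $D_0$ equally over them, with the signs of $\Pi(Z_i)$. This gives a point of the compact convex set
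$$
\mathcal W=\big\{w:\ \|w\|_1\le D_0,\ \|w\|_\infty\le C/(n\operatorname{dep}_b(z))\big\}
$$
with $\sum_iw_i\Pi(Z_i)\ge\Pi(z)$. Since $\Pi$ is arbitrary, the separation theorem gives one $w\in\mathcal W$ that reproduces all such polynomials. Hence $w^0(z)$ satisfies the constraints of step (iii) and lies in $\mathcal W$.

Summing Lemma A.2 over dyadic values of the depth, we obtain for every $i$
$$
\int_{\rm good}|w_i^0(z)|\,\mu(dz)\le C\,\frac{\log n}n.
$$
The variables $\int_{\rm good}w_i^0(z)\hat\phi_z(Y_i)\,\mu(dz)$ are conditionally independent. Their sum therefore has standard deviation at most $C\log n/\sqrt n$.

For the bias, fix $z$. The function $z'\mapsto\int\hat\phi_z\,p_{z'}$ has $C^s$ norm at most $C$. By polynomial reproduction, the conditional mean of $\sum_iw_i^0(z)\hat\phi_z(Y_i)$ is within $Cb^s$ of $\int\hat\phi_zp_z$.

The total error is at most $C(b^s+b^{-m}\epsilon^2+n^{-1/2}\log n)$. The treated term is handled in the same way, and the choice of $b$ gives the result. ∎

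## Appendix D. Proofs of the Theorems

### D.1 Upper Bounds in Theorems 3.1 and 3.2

Splitting the sum at $2^{j(s+d)}\asymp n$ shows that
$$
\sum_{j\ge0}2^{-jr'}\,\bar e_j^{\,\gamma}\le C(\log n)^Cn^{-\gamma}\qquad\text{whenever }0<\gamma\le\frac{r'}{s+d}.\tag{21}
$$
The event excluded in Proposition 3.2 contributes at most $C/n$ to the expected gap. Combine (2), Jensen's inequality, and (21) with $r'=s+2$. This gives
$$
\mathbb E\int G\,d\mu\le C(\log n)^Cn^{-\gamma_*}.
$$
Since $\gamma_*\le\frac12\wedge\frac s{s+d_Z}$, Proposition 3.3 yields the upper bound in Theorem 3.1.

Now impose Assumption 2.4. For $\lambda,e\in(0,1]$, separating the cases $e^a\le\lambda$ and $e^a>\lambda$ gives
$$
\min(e^a,e^{2a}/\beta)\le\min(\lambda,\lambda^2/\beta)+\lambda^{1-1/a}e.
$$
By the margin condition, the first term on the right has $\mu$-integral at most $C\lambda^{1+\alpha}\log(2/\lambda)$. At level $j$, choose $\lambda=\bar e_j^{\,1/(\alpha+1/a)}$. Since $(1+\alpha)/(\alpha+1/a)=\gamma_\alpha$,
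$$
\int\min(e_Q^a,e_Q^{2a}/\beta)\,d\mu\le C\,\bar e_j^{\,\gamma_\alpha}\log n.
$$
Then (3) and (21) with $r'=s$ give
$$
\mathbb E\int G\,d\mu\le C(\log n)^C\,n^{-\min\{\gamma_\alpha,\ s/(s+d)\}}.\tag{22}
$$
For $s>d$, Proposition 3.3 yields the upper bound in Theorem 3.2. ∎

### D.2 Proof of Theorem 3.3

The conditions $s>d$ and $\alpha s>d_Z$ make the exponent in (22) larger than $1/2$. Given its training fold, each fold has bounded independent scores with mean $V_{\rm c}-\int G\,d\mu$. This proves the uniform risk bound.

The score does not change if a function of $z$ is added to $\phi_z$ and subtracted from $\psi_z$. Hence Lemma B.2 and overlap give, conditionally on the training fold,
$$
\mathbb E\big[(\hat\Psi-\Psi)^2\mid Z=z\big]\le C\Big\{1\wedge\frac{G(z)}{\beta(z)}+\|\hat p_z-p_z\|_\infty^2+\|\hat q_z-q_z\|_\infty^2\Big\}.
$$
Applied to a second choice of optimal pairs for $(p,q)$, this also shows that $\Psi$ is well defined almost surely.

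For every $\lambda>0$, the first term has $\mu$-integral at most $L\lambda^\alpha+\lambda^{-1}\int G\,d\mu$. Its integral therefore tends to zero in probability.

For the other terms, use (1) at level $0$, where every cube is an allowed test set. The densities are Lipschitz, so both sup norms are at most $Ce_Q(z)^{a/(k+1)}$ with $Q=[0,1]^k$. Their squares have integrals tending to zero in probability, by Proposition 3.2.

Thus $\mathbb E(\hat\Psi-\Psi)^2\to0$. Chebyshev's inequality on each fold, together with (22), gives
$$
\tilde V-V_{\rm c}=\frac1n\sum_{i=1}^n(\Psi_i-V_{\rm c})+o_p(n^{-1/2}).
$$
The central limit theorem gives asymptotic normality. The law of large numbers and $n^{-1}\sum_i(\hat\Psi_i-\Psi_i)^2=o_p(1)$ give $\hat\sigma^2\to\sigma^2$ in probability. ∎

### D.3 Lower Bounds in Theorems 3.1 and 3.2

Take $h(x,y)=|x-y|^2$ and $\pi\equiv1/2$.

*Step 1 (Construction).* Let $\rho_+,\rho_-$ be smooth probability densities with disjoint compact supports in the ball of radius $1/4$ about the center of $[0,1]^k$. Let $\rho_0$ be a smooth probability density supported in $(3/4,1)^k$. Fix a nonzero $\chi\in C_c^\infty((0,1)^m)$ with $0\le\chi\le1$.

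For dyadic $b\le\ell\le1/2$, tile $[0,1/2]^k$ by cubes $Q$ of side $\ell$, and tile $[0,1/2]^m$ by cubes $Q'$ of side $b$. Write $\rho_\pm^Q$ and $\chi^{Q'}$ for the functions rescaled to these cubes without change of height. Put $\tau=(b/\ell)^s$. For parameters $\theta_{Q',Q}\in[-1,1]$, define
$$
q_z=\frac{\ell^s}2\sum_Q(\rho_+^Q+\rho_-^Q)+(1-2^{-k}\ell^s)\rho_0,
$$
$$
p_z=q_z+\frac{\tau\ell^s}2\sum_{Q',Q}\theta_{Q',Q}\,\chi^{Q'}(z)\,(\rho_+^Q-\rho_-^Q).
$$
These densities belong to $\mathcal H$ when $L\ge L_0(s,d)$. Let $\mu$ put mass $\vartheta$ uniformly on $[0,1/2]^m$. There are $N_0\asymp b^{-m}\ell^{-k}$ cells $Q'\times Q$, each of probability $\mathfrak m\asymp\vartheta b^m\ell^{s+k}$.

*Step 2 (The value).* Call the support within one cube $Q$, or the support of $\rho_0$, a *cluster*. The laws $p_z$ and $q_z$ give each cluster the same mass. The diameter of each cluster is at most its distance to the others.

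In any coupling, the mass leaving a cluster equals the mass entering it. Matching these two amounts within the cluster does not increase the cost. The problem therefore separates over clusters, and
$$
V_{\rm c}=\mathfrak m\ell^2\tau\sum_{Q',Q}F(\theta_{Q',Q}),\qquad c|\theta|\le F(\theta)\le C|\theta|.
$$
Here $F$ is continuous, and the constants do not depend on $\tau$. The two bounds hold because the excess mass must travel between the supports of $\rho_+$ and $\rho_-$, while all other mass can stay in place.

Let $J=\lceil\log n\rceil$. Suppose that a polynomial $\Pi$ of degree at most $J$ approximates $F$ within $\delta\le1$ on $[-1,1]$. Markov's inequality gives $|\Pi''|\le CJ^4$. Taking second differences at zero gives $2cx-4\delta\le CJ^4x^2$ for $x\in[0,1]$. Hence $\delta\ge cJ^{-4}$.

By the duality between polynomial approximation and moment matching [4, 11], there are probability laws $\nu_0,\nu_1$ on $[-1,1]$ with equal first $J$ moments and $\int F\,d(\nu_1-\nu_0)\ge cJ^{-4}$. Draw the parameters independently from $\nu_0$, or independently from $\nu_1$. The two prior means of $V_{\rm c}$ differ by at least
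$$
c\,\vartheta\,\ell^{s+2}\,\tau\,J^{-4}.\tag{23}
$$
The prior standard deviations are at most $C\vartheta\ell^{s+2}\tau N_0^{-1/2}$. In all cases below $n^c\le N_0\le n^C$, so they are negligible compared with (23).

*Step 3 (Indistinguishability).* The treatment labels and cell memberships have a law that does not depend on the parameters. Condition on them. A control observation $X$ in a cell with parameter $\theta$ has likelihood ratio $1+\tau\theta\,\xi(X)$ relative to $\theta=0$. Here $|\xi|\le1$, and $\xi$ has mean zero under $\theta=0$.

Suppose that a cell contains $n_0$ control observations. Expand the product of their likelihood ratios and use orthogonality. The two mixture likelihoods have squared $L^2$ distance at most
$$
4\sum_{i>J}\binom{n_0}i\tau^{2i}.
$$
We also have $\mathbb E\binom{n_0}i\le(n\mathfrak m)^i/i!$. If $n\mathfrak m\tau^2\le C$, the total variation distance between the two mixture laws of the whole sample is therefore at most
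$$
N_0\Big(\sum_{i>J}\frac{C^i}{i!}\Big)^{1/2}\longrightarrow0.
$$
An estimator with error much smaller than (23) would distinguish the two mixtures. So the minimax risk is at least a constant multiple of (23). This is the method of two fuzzy hypotheses [17].

*Step 4 (Theorem 3.1).* Take $\mu$ uniform, so that $\vartheta=2^{-m}$. The choice $\ell=1/2$ and $b\asymp n^{-1/(2s+m)}$ gives the lower bound $cn^{-a}(\log n)^{-4}$. The choice $\ell=b\asymp n^{-1/(s+d)}$ gives $cn^{-(s+2)/(s+d)}(\log n)^{-4}$. Both choices satisfy $n\mathfrak m\tau^2\le C$.

*Step 5 (Theorem 3.2).* Take
$$
\ell=\tfrac12,\qquad b\asymp n^{-1/((2+\alpha)s+m)},\qquad\beta_0=\tau(\log n)^{-5},\qquad\vartheta=\beta_0^\alpha.
$$
Put the remaining mass of $\mu$ uniformly on $[3/4,1]^m$. Choose a function $\varrho$ with values in $[0,1]$ and bounded $C^s$ norm that equals $\beta_0$ on $[0,1/2]^m$ and $1$ on $[3/4,1]^m$. Replace $p_z$ and $q_z$ by $(1-\varrho(z))p_z+\varrho(z)$ and $(1-\varrho(z))q_z+\varrho(z)$.

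With constant envelopes $p_z^*$, we may take $\beta=\beta_0/C$ on the first region and $\beta=1$ on the second. Since $\vartheta=\beta_0^\alpha$, Assumption 2.4 holds for large $L$.

The modification changes $V_{\rm c}$ by at most $C\vartheta\beta_0$, which is negligible compared with (23). Step 3 applies as before, because the cell probabilities change by bounded factors and $n\vartheta b^m\tau^2\le C$. The minimax risk is therefore at least
$$
c\,\vartheta\tau(\log n)^{-4}\ge c(\log n)^{-9}n^{-\gamma_\alpha}.
$$

Finally, fix smooth positive conditional densities whose transport costs differ at two covariate values. Let $\mu$ be supported on these two values, and perturb their probabilities from $1/2$ by $cn^{-1/2}$. Le Cam's two-point argument [17] gives the lower bound $cn^{-1/2}$. ∎
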